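# A Zero–One Law for the Efficiency of Closed-Form Estimators of Causal Effects in Graphical Models With Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The equality constraints of a hidden variable causal model can make an identified effect easier to estimate, but explicit formulas that exploit all of them are known only for special graphs. Elsewhere one settles for an explicit influence function that exploits some of them, in the hope of losing little. We show that, in the worst case, there is no such middle ground. For every graph and every identified effect of a single treatment, one of two things happens. Either the efficient influence function has a closed form, or every closed-form influence function is arbitrarily inefficient for some linear combination of the counterfactual means at some law in the nested Markov model. A polynomial-time algorithm decides which. Closed forms may nest any fixed number of sums, conditional expectations, arbitrary pointwise functions and finite-dimensional optimizations. The second alternative holds for the Verma, napkin and Bell graphs, at laws generated by hidden variables. In the napkin graph with a binary treatment, the efficiency bound can stay bounded while the variance of every closed form grows inversely with the overlap.

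**Keywords:** Unmeasured confounding; Verma constraints; efficient influence function; relative efficiency; inexpressibility.

## 1. Introduction

A causal directed acyclic graph (DAG) with hidden variables determines whether an effect is identified. It also imposes equality constraints on the observed law, which define the nested Markov model (Evans, 2018; Richardson et al., 2023). Every identified effect has an explicit identifying formula (Shpitser and Pearl, 2006). One would like an equally explicit estimator that makes good use of the constraints.

Such estimators exist for fully observed DAGs (Rotnitzky and Smucler, 2020; Guo, Perković and Rotnitzky, 2023). Bhattacharya, Nabi and Shpitser (2022) gave explicit efficient influence functions for primal fixable treatments in saturated and mb-shielded graphs, and proposed extending them to all identified effects and all constraints.

Several recent papers take up that program. Guo et al. (2025) exploit a moment restriction implied by the napkin graph. Nabi, Guo and Liu (2026) describe the orthocomplement of the tangent space under one Verma constraint, and approximate the projection onto it. Phung and Shpitser (2026) describe the orthocomplement under ordinary independences, and note that the projection is unknown even for the Bell graph. Wei (2026) computes the projection on any fixed finite state space, using Gram matrices whose size grows with that space. Efficient influence functions defined only by integral equations go back at least to Bickel, Ritov and Wellner (1991).

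The absence of an exact formula would matter little if some formula always came within, say, a factor of two of the efficiency bound. We prove that no such formula exists: the best worst-case relative efficiency of a closed form is either one or zero.

Section 2 defines the model and the class of closed forms. The latter is modeled on logics with aggregation (Hella et al., 2001), whose limitations have been used to show that matrix query languages cannot express inversion (Brijder et al., 2019).

Section 3 gives an algorithm that orients bidirected edges without changing the model. It builds on the maximal arid projection (Shpitser, Evans and Richardson, 2018) and on parametrizing sets (Evans, 2018; Hu and Evans, 2020). Its moves resemble those of Zhang and Spirtes (2005) for ancestral graphs. Evans (2023) studies the related question of when a marginal model, inequalities included, is a DAG model.

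Section 4 states the zero–one law, and Section 5 treats a binary treatment in the napkin graph. Section 6 discusses the limits of these results. Proofs are in the Appendix.

## 2. Overview of Nested Markov Models and Closed Forms

### 2.1 Acyclic Directed Mixed Graphs (ADMGs)

Let $\mathcal G$ be an ADMG on $V$. Vertices joined by a bidirected edge are *siblings*. Each vertex is its own ancestor and descendant. For $S\subseteq V$, let $\mathrm{pa}(S)$ be the set of vertices with a child in $S$. The *family* and the *heads* of $S$ are
$$\mathrm{fam}(S)=S\cup\mathrm{pa}(S),\qquad \mathrm{hd}(S)=S\setminus\mathrm{pa}(S).$$
Every vertex of $\mathrm{fam}(S)$ is an ancestor of a head.

A nonempty set is *connected* if its own bidirected edges connect it. The *districts* of a set are its maximal connected subsets. Two sets *touch* if they intersect or are joined by a bidirected edge.

A connected set $S$ is *intrinsic* if no connected $S'\supsetneq S$ has $\mathrm{hd}(S')\subseteq S$. It can therefore be reached from any superset by *peeling*: alternately pass to the district containing $S$ and delete a head outside $S$. The districts of $V$ are intrinsic. So are the districts left after deleting a head of an intrinsic set.

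### 2.2 The Model and the Target

Each state space is finite with at least two elements. Densities are relative to the uniform law. We write $\mathrm{avg}$ for uniform averaging and $\langle a,b\rangle=\mathrm{avg}(ab)$.

The nested Markov model $\mathcal M(\mathcal G)$ consists of the positive densities $p$ admitting kernels $q_S(x_{\mathrm{fam}(S)})$, one for each intrinsic $S$, such that
$$p=\prod_{D\text{ district of }V}q_D,\qquad \mathrm{avg}_{x_h}\,q_S=\prod_{D\text{ district of }S\setminus h}q_D\quad\text{for }h\in\mathrm{hd}(S).\tag{1}$$
This is the recursive factorization of Evans and Richardson (2019). The model contains every positive margin of a hidden variable DAG with latent projection $\mathcal G$.

Fix a treatment $T$, outcomes $Y\subseteq V\setminus T$ and a function $f(x_Y)$. Let $Y^*$ be the set of ancestors of $Y$ after $T$ is deleted. The mean $\psi(t)=\mathbb E[f(Y(t))]$ is identified exactly when the districts of $Y^*$ are intrinsic (Richardson et al., 2023), which we assume. Then
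$$\psi(t)=\mathrm{avg}_{x_{Y^*}}\Big[f\prod_{D\text{ district of }Y^*}q_D\Big]_{x_T=t}.\tag{2}$$
Write $\bar\psi=\mathrm{avg}_t\,\psi(t)$. The treatment may be absent, in which case the target is an ordinary mean.

### 2.3 Brief Overview of Efficiency

A function $U$ is a *gradient* of a parameter $\chi$ at $p$ if $\dot\chi=\langle U,\dot p\rangle$ along every smooth curve in $\mathcal M(\mathcal G)$ through $p$. An *influence function* is a gradient with mean zero. The efficiency bound $\mathcal V_p(\chi)$ is the least variance of a gradient. It equals the supremum of $\dot\chi^2/\mathbb E[\sigma^2]$ over nonzero scores $\sigma=\dot p/p$.

### 2.4 Closed Forms

A *closed form* is a finite expression whose variables range over the state spaces, with any number of copies of each. Its atoms are $p(x)$, $f(x_Y)$ and $\mathbb I(x_w=x'_w)$. There are two ways to form new expressions.

1. Apply an arbitrary function to finitely many expressions.
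2. *Aggregate*: let a tuple of variables run over its range, and apply an arbitrary function to the multiset of values taken by a finite list of expressions.

The *depth* is the largest number of variables bound by a nested chain of aggregations.

Sums, conditional expectations, quantiles and solutions of finite-dimensional estimating equations are all closed forms. So are the influence functions of Bhattacharya et al. (2022), and the results of any fixed number of such regression or targeting steps. A closed form cannot inspect the names or order of the states, and its depth cannot grow with the state spaces.

## 3. Orienting Bidirected Edges Without Changing the Model

### 3.1 Parametrizing Sets

A connected set $S$ *supports* $C$ if $\mathrm{hd}(S)\subseteq C\subseteq\mathrm{fam}(S)$. A nonempty set is *parametrizing* if it has a support, and *constrained* otherwise. We say that $C$ *pins* $w$ if $C$ is constrained and $C\cup w$ is parametrizing. Three facts follow directly.

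- **(S1)** The last vertex of $C$ in a topological order is a head of every support $S$, because the last vertex of $\mathrm{fam}(S)$ is a head.
- **(S2)** The union of touching supports of $C$ and $C'$ supports $C\cup C'$. Thus a parametrizing $C$ has a largest support $S(C)$, which is its only intrinsic support. If $C\subseteq C'$ and $S(C)$ touches $S(C')$, then $S(C)\subseteq S(C')$.
- **(S3)** If $C$ pins $w$, then $w$ is a head of every support of $C\cup w$, since otherwise that set would support $C$.

Let $H_C$ be the space of functions of $x_C$ with zero average in each argument. Let $\Theta$ be the orthogonal sum of the $H_C$ over parametrizing $C$. For $\theta\in\Theta$, let $\theta_S$ be the sum of its components with $S(C)=S$. For $R\subseteq V$ define
$$Q_R=\sum_{\mathcal F}\prod_{S\in\mathcal F}\theta_S,\tag{3}$$
where $\mathcal F$ runs over all collections of pairwise non-touching intrinsic subsets of $R$, including the empty one. The next lemma is a centered version of the Möbius parameterization of Evans and Richardson (2019).

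**Lemma 1 (Expansion of the model).** *The map $\theta\mapsto Q_V$ is a bijection from $\{\theta:Q_V>0\}$ onto $\mathcal M(\mathcal G)$, with a smooth rational inverse. The kernels in (1) are $q_S=Q_S$.*

The tangent space at the uniform law is $\Theta$, so the model determines the parametrizing sets.

**Lemma 2 (Adding edges).** *If the ADMG $\bar{\mathcal G}$ contains every edge of $\mathcal G$, then $\mathcal M(\mathcal G)\subseteq\mathcal M(\bar{\mathcal G})$. The kernel of a $\bar{\mathcal G}$-intrinsic set $S$ is $Q_S$, computed in $\mathcal G$. If the two graphs have the same parametrizing sets, their models are equal.*

### 3.2 The Algorithm

The *maximal arid projection* $\mathcal G^\dagger$ has $a\to b$ when $a\in\mathrm{pa}(S(\{b\}))$. Any other pair is joined by $a\leftrightarrow b$ when $\{a,b\}$ has a support containing both vertices.

Shpitser, Evans and Richardson (2018) prove that $\mathcal G^\dagger$ has the same ancestral relations and nested Markov model as $\mathcal G$, and that it is *maximal arid*. This means that every connected set with at least two vertices has at least two heads, and that every parametrizing pair is adjacent.

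> **Algorithm 1.** Check Closed-Form Efficiency $(\mathcal G,T,Y)$
>
> 1. Set $\mathcal G^\circ\leftarrow\mathcal G^\dagger$.
> 2. While $\mathcal G^\circ$ has an edge $u\leftrightarrow v$ for which $W=S(\{u,v\})$ satisfies both conditions below, replace every edge $x\leftrightarrow v$ with $x\in W$ by $x\to v$.
>    - (i) Every vertex of $\mathrm{fam}(W)\setminus v$ is a parent or sibling of $v$.
>    - (ii) Every vertex outside $W$ with a sibling in $W$ is a sibling of $v$.
> 3. Let $Y^\circ$ be the set of ancestors of $Y$ in $\mathcal G^\circ$ after $T$ is deleted.
> 4. Return "efficient" if no vertex of $Y^\circ$ has a sibling in $\mathcal G^\circ$, and "fail" otherwise.

There are at most $|V|^2$ moves. Largest supports are found by repeatedly deleting heads outside $C$ and passing to the district of the last vertex of $C$. The running time is therefore polynomial.

**Lemma 3 (Soundness of the moves).** *Every graph produced by Algorithm 1 is a maximal arid ADMG with model $\mathcal M(\mathcal G)$. The product in (2) equals $\prod_{S\in\mathcal D}q_S$ for a partition $\mathcal D$ of $Y^*$ into $\mathcal G^\dagger$-intrinsic sets. All $\mathcal G^\dagger$-parents of $Y^*$ lie in $Y^*\cup T$.*

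Fix a topological order $\prec$ of the final graph $\mathcal G^\circ$. It is also one for $\mathcal G$ and $\mathcal G^\dagger$. Call a vertex *free* if it has no sibling in $\mathcal G^\circ$, and *tied* otherwise. Let $\pi(z)$ be the parents of $z$ in $\mathcal G^\circ$, and let $C_z$ be the $\mathcal G^\dagger$-district of $z$ within $\{\preceq z\}$.

**Lemma 4 (Free vertices).** *Let $z$ be free.*

*(a) The conditional density of $z$ given its predecessors is a kernel $k_z(x_z\mid x_{\pi(z)})$. Replacing it by any positive kernel on these variables preserves membership in the model.*

*(b) The $\mathcal G^\dagger$-family of $C_z$ lies in $\pi(z)\cup z$. Every district of $\mathcal G^\circ$ that meets $C_z$ lies in $C_z$.*

*(c) Suppose $z\in Y^*$. Under the interventional law in (2), the conditional density of $z$ given its predecessors is a mixture of $k_z$ over variables that are not $\mathcal G^\dagger$-parents of $z$. The mixing weights depend only on the law of the predecessors of $z$.*

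**Lemma 5 (Tied vertices).** *If $v$ is tied, there are an edge $u\leftrightarrow v$ of $\mathcal G^\circ$ and sets $A\ni v$ and $B\ni u$ with these properties.*

*(a) Both $A\cup u$ and $B\cup v$ are parametrizing.*

*(b) At least one of $A,B$ is constrained. If $A$ is not, $u$ is last in $A\cup u$. If $B$ is not, $v$ is last in $B\cup v$.*

*(c) In $\mathcal G^\circ$, neither $A$ nor $B$ has a support touching $S(A\cup B)$.*

In each of $\mathcal G,\mathcal G^\dagger,\mathcal G^\circ$, the set $S(\{u,v\})$ contains both $u$ and $v$. Hence (S1)–(S3) give, in all three graphs,
$$u\in\mathrm{hd}(S(A\cup u)),\qquad \{u,v\}\subseteq S(B\cup v)\subseteq S(A\cup B).\tag{4}$$
Together with (c), this shows that $u\notin A$ and $v\notin B$.

## 4. The Efficiency of Closed-Form Influence Functions

**Theorem 6 (Zero–one law).**

*(a) Suppose Algorithm 1 returns "efficient". Then every vertex of $K=\bigcup_{z\in Y^*}C_z$ is free, and peeling expresses $\psi(t)$ as a rational closed form $\Psi_t$ in the kernels $k_w$, $w\in K$. Define its partial derivatives $G_w$ by $\dot\Psi_t=\sum_w\langle G_w,\dot k_w\rangle$. The efficient influence function is the closed form*
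$$U_t^{\mathrm{eff}}=\sum_{w\in K}\frac{G_w-\mathbb E[G_w\mid x_{\pi(w)}]}{p(x_{\pi(w)})}.\tag{5}$$

*(b) Suppose it returns "fail". For every depth $d$ and every $\kappa>0$, there are state spaces, a function $f$ with values $\pm1$ and a law $p\in\mathcal M(\mathcal G)$ such that*
$$\mathrm{var}_p(U)>\kappa\,\mathcal V_p(\bar\psi)$$
*for every influence function $U$ of $\bar\psi$ at $p$ given by a closed form of depth at most $d$. If $Y^*$ contains a tied vertex, $p$ is a margin of every hidden variable DAG with latent projection $\mathcal G$, for suitable hidden state spaces.*

Closed-form influence functions for the $\psi(t)$ yield one for $\bar\psi$ by averaging. Their relative efficiency, minimized over laws, outcome functions and linear combinations, is therefore zero in case (b). A single law defeats all formulas of a given depth, so choosing among them does not help.

**Corollary 7 (Closed-form estimators).** *In case (b), $p$ can be chosen so that the following also holds. Let $\Psi$ be a closed form of depth at most $d$ that equals $\bar\psi$ on the model and is differentiable at $p$ on the probability simplex. Evaluated at the empirical law, it has asymptotic variance greater than $\kappa\,\mathcal V_p(\bar\psi)$.*

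The next corollary completes the sufficient condition of mb-shieldedness.

**Corollary 8 (Equivalence to a DAG).** *There is a DAG whose model equals $\mathcal M(\mathcal G)$ on all state spaces if and only if $\mathcal G^\circ$ has no bidirected edge.*

### 4.1 The Source of the Loss

The proof of Theorem 6(b) places a variable $\gamma\in\mathbb Z_N$ at a tied vertex. Two further variables, $\alpha$ and $\beta$, are sums of coordinates over $A$ and over $B$. With probability near one, $\beta=\gamma+n(\alpha)$ for a fixed function $n$.

In the simplest case, the constraints imply to first order that $\beta$ is uniform, and that $\alpha$ is uniform and independent of $\gamma$. Deconvolution then recovers the law of $\gamma$ at almost no statistical cost. However, it requires a function taking $N$ distinct values, which closed forms cannot produce.

To make this precise, consider functions of several arguments $z_i\in\mathbb Z_N$ and of further arguments in fixed finite sets. Call such a function *$M$-simple* if it depends on $z$ only through which of the equations
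$$c_0+\textstyle\sum_i c_iz_i=0\pmod N,\qquad c_i\in\{-M,\dots,M\},$$
hold. Real $M$-simple functions form a finite-dimensional vector space, so they are closed under limits.

**Lemma 9 (Closed forms are simple).** *Let $N$ be prime. Let each state space be a fixed finite set times a bounded power of $\mathbb Z_N$, and let $p$ and $f$ be $1$-simple. For every $d$ there is $M$ such that, for all large $N$, every closed form of depth at most $d$ is $M$-simple. An $M$-simple function on $\mathbb Z_N$ is constant outside at most $(2M+1)^2$ points.*

### 4.2 Examples: Applying the Algorithm

Consider $Z\to T\to Y$ with $Z\to Y$ and $T\leftrightarrow M\leftrightarrow Y$. The treatment is not primal fixable and the graph is not mb-shielded. The algorithm orients $M\to Y$ and then $M\to T$. Thus (5) applies, and in terms of probability mass functions
$$\Psi_t=\sum_z p(z)\,\frac{\sum_m\mathbb E[f\mid t,z,m]\,p(t\mid z,m)\,p(m)}{\sum_m p(t\mid z,m)\,p(m)}.$$

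No move is possible in any of the following graphs.

- The Verma graph: $T\to M\to L\to Y$, with $T\to L$ and $M\leftrightarrow Y$.
- The front-door graph with an instrument: $Z\to T\to M\to Y$, with $T\leftrightarrow Y$.
- The Bell graph: $T\to Y\leftrightarrow W\leftarrow Z$.
- The napkin graph: $W\to Z\to T\to Y$, with $W\leftrightarrow T$ and $W\leftrightarrow Y$.

In each, $Y$ is tied, so Theorem 6(b) holds at laws generated by hidden variables.

## 5. A Binary Treatment in the Napkin Graph

Theorem 6(b) allows many treatment levels and averages over them. In the napkin graph neither is needed.

Let the hidden variables be a fair bit $J$ and an independent uniform pair $(\Gamma,\Sigma)\in\mathbb Z_N\times\{0,1\}$. Generate the data as follows.

- $W=(J,O)$, where $O=\Gamma+J\Sigma$ with probability $1-\epsilon$ and is uniform otherwise.
- $Z\in\{0,1,2\}$ is drawn independently, with $P(Z=0)=P(Z=1)=\epsilon$.
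- $T=\mathbb I(Z=J)$, flipped with probability $\epsilon^2$.
- $Y=(\Gamma,\Sigma)$, and $f(Y)=\Sigma\,\{\mathbb I(\Gamma=0)-1/N\}$.

**Theorem 10 (Overlap in the napkin graph).** *For these laws, $\mathcal V_p(\psi(1))\le144$. For every $d$ there are $N$ and $c>0$ such that, for all small $\epsilon$, every closed-form influence function of $\psi(1)$ of depth at most $d$ has variance at least $c/\epsilon$.*

The efficient estimators of Guo et al. (2025) for discrete $Z$ concern a mean-scale restriction. Theorem 10 shows that the full Verma constraint can be arbitrarily more informative than anything a closed form extracts from it.

## 6. Conclusions

For every identified effect of a single treatment, closed forms are either fully efficient or have no positive efficiency guarantee, and a polynomial-time algorithm tells which. In the second case, a uniform guarantee needs a computation outside this class, such as solving a linear system whose size grows with the state spaces.

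The result has four limits.

1. It is a worst-case statement. Its laws have large state spaces and small cell probabilities.
2. It does not cover formulas that use an order or metric on the states.
3. For general graphs it concerns a linear combination of counterfactual means. A single mean with a binary treatment is treated only for the napkin graph.
4. When $Y^*$ has no tied vertex, the law lies in the nested Markov model, but we have not shown that it satisfies the inequality constraints of a hidden variable DAG.

## Appendix. Proofs

### Lemma 1 (Expansion of the model)

By (3), $Q_R$ factorizes over the districts of $R$. If $h\in\mathrm{hd}(R)$, then $\mathrm{avg}_{x_h}Q_R=Q_{R\setminus h}$. Indeed, only a factor $\theta_S$ with $h\in S$ can depend on $x_h$, and that factor averages to zero.

Suppose $Q_R>0$. Averaging out the last vertices gives $Q_{R\cap\{\preceq w\}}>0$. For a district $D$ of $R$,
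$$Q_D=\prod_{w\in D}Q_{R\cap\{\preceq w\}}\big/Q_{R\cap\{\prec w\}}.\tag{6}$$
If $Q_V>0$, peeling therefore expresses each $Q_S$, for intrinsic $S$, as a positive rational function of $Q_V$. These functions satisfy (1). Since $Q_S-\theta_S$ involves only proper subsets of $S$, we recover $\theta$ rationally by induction.

Conversely, given kernels satisfying (1), define $\theta_S$ inductively so that $Q_S=q_S$. Averaging over a head $h$ and using (1) gives $\mathrm{avg}_{x_h}\theta_S=0$. Hence $\theta\in\Theta$ and $p=Q_V$. ∎

### Lemma 2 (Adding edges)

A head in $\bar{\mathcal G}$ is a head in $\mathcal G$, and a district in $\bar{\mathcal G}$ is a union of districts in $\mathcal G$. So the functions $Q_S$ of $\mathcal G$ satisfy (1) for $\bar{\mathcal G}$.

Suppose the parametrizing sets agree. The induced map of parameters $\theta\mapsto\bar\theta$ has the identity as its derivative at zero, so it covers a neighborhood of zero.

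Fixing peeling sequences and projecting onto $\Theta$ extends the inverse in Lemma 1 to a rational map $\theta(p)$ on all positive densities. Membership in $\mathcal M(\mathcal G)$ is the identity $p=Q_V(\theta(p))$. This identity is rational in $\bar\theta$ and holds near zero, so it holds throughout $\mathcal M(\bar{\mathcal G})$. ∎

### Lemma 3 (Soundness of the moves)

Let a move take a maximal arid graph $\mathcal H$ to $\mathcal H'$, and let $\mathcal H^+$ be their union. The heads of $W$ are $u$ and $v$. No vertex of $\mathrm{pa}(W)\setminus W$ has a sibling in $W$, since it could then be added to $W$. By (i), every vertex of $\mathrm{pa}(W)\setminus W$ is therefore a parent of $v$.

A new cycle would require a directed path in $\mathcal H$ from $v$ to $W\setminus v$. Such a path leaves $W$ at once, and its last vertex outside $W$ is a parent of $v$. This is impossible, so $\mathcal H^+$ is acyclic.

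Let $S\ni v$ be connected in $\mathcal H^+$, and put $S_1=(S\setminus W)\cup v$. By (ii), $S_1$ is connected in both $\mathcal H$ and $\mathcal H'$. Its heads are heads of $S$ in $\mathcal H^+$, because $v$ has no child in $W$ and every outside parent of $W$ is a parent of $v$.

If $S$ supports $C$ in $\mathcal H^+$, then $S_1$ supports $C$ in $\mathcal H'$. Adding to $S_1$ the siblings of $v$ in $C\cap W$ gives a support in $\mathcal H$. Supports avoiding $v$ are the same in all three graphs. The three graphs thus have the same parametrizing sets, and Lemma 2 gives equality of their models.

Adjacencies are unchanged, so $\mathcal H'$ is maximal. If $S\ni v$ is connected in $\mathcal H'$ with one head, aridity of $\mathcal H$ forces $S_1=\{v\}$. Then $S\subseteq W$, where $v$ no longer has siblings, so $S=\{v\}$. Thus $\mathcal H'$ is arid.

For the target, put $\bar{\mathcal G}=\mathcal G\cup\mathcal G^\dagger$ and let $D$ be a $\mathcal G$-district of $Y^*$. Suppose $S\supsetneq D$ is connected in $\bar{\mathcal G}$ with all heads in $D$. Add the $\mathcal G$-supports $S(\{b\})$ for $b\in S$, and $S(\{a,b\})$ for each edge $a\leftrightarrow b$ within $S$. The result is connected in $\mathcal G$ with all heads in $D$, a contradiction. So $D$ is $\bar{\mathcal G}$-intrinsic.

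By Lemma 2, $q_D$ equals $Q_D$ computed in $\mathcal G^\dagger$. It therefore factorizes over the $\mathcal G^\dagger$-districts of $D$. These are intrinsic, since the union of $D$ with a violating superset would contradict the previous paragraph. Finally, $S(\{b\})\subseteq D$ in $\mathcal G$ for each $b\in D$, which proves the assertion about parents. ∎

### Lemma 4 (Free vertices)

**(a)** The set $\{z\}$ is a district of $\mathcal G^\circ$, so this follows from (1) and (6).

**(b)** The $\mathcal G^\dagger$-family of $C_z$ is parametrizing with last vertex $z$. Its support in $\mathcal G^\circ$ must be $\{z\}$, which proves the first claim.

If the second claim fails, $\mathcal G^\circ$ has an edge $x\leftrightarrow b$ with $x\in C_z$ and $b\succ z$. We show that every move preserves the following property: some $\mathcal G^\circ$-sibling $x$ of $b$ is joined to $z$ by a bidirected path within $\{\preceq z\}$. At termination this forces $x=z$, a contradiction.

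Only a move into some $v\preceq z$ can affect the path, and then $z\notin W\setminus v$. If $x\notin W\setminus v$, condition (ii) lets us replace the part between the first and last visits to $W$ by $v$.

If $x\in W\setminus v$, the same argument joins $v$ to $z$, and (ii) gives $v\leftrightarrow b$. This edge survives. Otherwise a later move into $b$ would use a set $W'$ containing $v$. By then $x$ is a parent of $v$ and a sibling of $b$, so $x\in W'$ and $x\leftrightarrow b$ would be removed too. Hence $v$ can replace $x$.

**(c)** Work in $\mathcal G^\dagger$, and let $z\in S\in\mathcal D$. The conditional density in question is $Q_R/Q_{R\setminus z}$, where $R$ is the district of $z$ in $S\cap\{\preceq z\}$. This set is intrinsic, so we can peel to it from $\{\preceq z\}$, where the ratio is $k_z$.

Passing to a district leaves the ratio unchanged. Deleting a head $h\ne z$ of the current set $R'$ averages it over $x_h$, with weights proportional to $Q_{R'\setminus z}$. Such an $h$ is not a parent of $z$, and the weights are determined by the law of $\{\prec z\}$. ∎

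### Lemma 5 (Tied vertices)

Work in $\mathcal G^\circ$, where no move is possible.

**Claim 1.** *If $a\leftrightarrow b$ and $a$ is not an ancestor of $b$, then some pair $\{a',x\}$ pins $b$, where $a'\leftrightarrow b$, $a'$ is a descendant of $a$, and $a\in S(\{a',b\})$.*

Choose the last $a'$ with the three stated properties; $a$ itself is a candidate. Put $W=S(\{a',b\})$ and consider the failed move into $a'$.

Suppose (i) fails at $x$. As $x$ is an ancestor of $a'$ or $b$, it is not a child of $a'$. So $\{a',x\}$ is nonadjacent, hence constrained, while $W$ supports $\{a',x,b\}$.

Suppose (ii) fails at $x$. Then $x\notin\mathrm{pa}(W)$, and $W\cup x$ supports $\{a',x,b\}$. If $x$ were a child of $a'$, the heads of $W\cup x$ would be $x$ and $b$. Maximality would give $x\leftrightarrow b$, making $x$ a later candidate. So $\{a',x\}$ is again constrained.

**Claim 2.** *Suppose $a\leftrightarrow b$, $a$ is an ancestor of $b$, and $E\ni b$ pins $a$. Then there is $E'\ni a$ such that $E'\cup b$ is parametrizing with last vertex $b$, and no support of $E'$ touches $S(E\cup E')$.*

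Since $a$ is a head of $W=S(\{a,b\})$, a directed path from $a$ to $b$ leaves $W$. Let $z$ be its last vertex outside $W$, and put $E'=\{a,z\}$. Then $W$ supports $E'\cup b$. The set $S=S(E\cup a)$ contains $W$, so it equals $S(E\cup E')$, and $a$ is one of its heads.

If $S(E')$ touched $S$, it would lie in $S$. It would contain $z$ by (S1), and $a$ because $a$ has no child in $S$. Then $S(E')\cup W$ would support $\{a,b\}$, contradicting $z\notin W$.

**Case 1: some sibling of $v$ is a descendant of $v$.** Claim 1 gives a set $B=\{u,x\}$ pinning $v$, where $u$ is such a sibling. Claim 2 supplies $A$.

**Case 2: no sibling of $v$ is a descendant of $v$.** We first find a set $A\ni v$ that pins a sibling of $v$. For any sibling $u$, Claim 1 gives a pair $A_0=\{v',x\}$ pinning $u$, with $v\in S(A_0\cup u)$. If $A_0\cup v$ is constrained, take it as $A$.

Otherwise $A_0$ pins $v$. Then $v$ is a head of $R=S(A_0\cup v)$, whose family contains the proper descendant $v'$ of $v$. Let $R_0\subseteq R$ be the union of the sets $S(\{w,v\})$ over siblings $w\in R$ of $v$. No proper descendant of $v$ lies in $\mathrm{fam}(R_0)$, so $R_0\ne R$.

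Some $y\in R\setminus R_0$ therefore has a sibling in one of the sets $S(\{w,v\})$. It is not a child of $v$. Nor is it a parent or sibling of $v$, since it would then lie in $R_0$. Hence $A=\{v,y\}$ pins $w$.

Now let $A\ni v$ pin the sibling $u$. If $u$ is an ancestor of $v$, Claim 2 supplies $B$. Otherwise Claim 1 gives $B=\{u',x\}$ pinning $v$, with $u'\leftrightarrow v$ and $u\in S(\{u',v\})$. The union $S(A\cup u)\cup S(\{u',v\})$ supports $A\cup u'$. Thus $A$ pins $u'$, and we replace $u$ by $u'$. ∎

### Lemma 9 (Closed forms are simple)

The atoms are $1$-simple. Pointwise operations and aggregation over a fixed finite set preserve $M$-simplicity. It remains to form the multiset of values of an $M$-simple function, with arbitrary range, as one argument $z_n$ runs over $\mathbb Z_N$.

For $N>M$, each equation with $c_n\ne0$ has exactly one solution $z_n$. Whether two such solutions coincide is an equation in the other arguments, with coefficients at most $2M^2$ in absolute value. These coincidences, together with the equations not involving $z_n$, determine which equations hold at each solution. They also determine how many points solve none. The multiset is therefore $2M^2$-simple, and induction proves the first claim.

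In one variable, the equations with $c_1\ne0$ have at most $(2M+1)^2$ solutions in total. ∎

### Theorem 6(a) (Efficient closed form)

Since $Y^*\subseteq Y^\circ$, Lemma 4(b) gives $C_z\subseteq Y^\circ\cup T$ for $z\in Y^*$. If $T\in C_z$ were tied, its siblings in $\mathcal G^\circ$ would be tied vertices of $C_z\setminus T\subseteq Y^\circ$. So all of $K$ is free.

Let $S\in\mathcal D$ have last vertex $z$. Then $S\subseteq C_z$, and $q_{C_z}=\prod_{w\in C_z}k_w$ by (6). Peeling expresses $q_S$ as a rational closed form in these kernels, which gives $\Psi_t$. The chain rule and the equality atoms make each $G_w$ a closed form.

The summand of (5) indexed by $w$ is a score for $k_w$, by Lemma 4(a). It is orthogonal to the conditional scores of every other vertex. Its $L^2(p)$ inner product with $\dot k_w/k_w$ is $\langle G_w,\dot k_w\rangle$. Thus (5) is both a gradient and a score, so it is efficient. ∎

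### Theorem 6(b) (Arbitrary inefficiency)

**Step 1: a tied vertex and a path to the outcome.** There are two cases.

*Case I: $Y^*$ contains a tied vertex.* Let $v$ be the last one, and put $c_0=v$.

*Case II: all of $Y^*$ is free.* Let $K_0$ consist of $Y^*$ and the earlier $\mathcal G^\dagger$-siblings of its vertices. A $\mathcal G^\circ$-parent of a vertex of $K_0$ lies in the $\mathcal G^\dagger$-family of some $C_z$ with $z\in Y^*$. By Lemma 4(b), it lies in $\pi(z)\subseteq K_0\cup T$. Hence $Y^\circ\subseteq K_0$. So some tied vertex $v$ is an earlier $\mathcal G^\dagger$-sibling of some $c_0\in Y^*$.

In either case, take $u,A,B$ from Lemma 5. In Case II, the $\mathcal G^\circ$-district of $v$ lies in $C_{c_0}$, so Lemma 4(b) gives $A\cup B\subseteq\pi(c_0)$.

Choose a directed path $c_0\to\dots\to c_r\in Y$ in $\mathcal G$ within $Y^*$. The vertices $c_1,\dots,c_r$ are free.

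**Step 2: the law.** Let $N$ be a large prime. Give each vertex $w$ coordinates $\alpha_w,\alpha'_w\in\mathbb Z_N\times\mathbb Z_2$, coordinates $\beta_w,\beta'_w\in\mathbb Z_N$, and a sign. The primed coordinates are used only in Step 7. Put
$$\alpha=\sum_{w\in A}\alpha_w,\qquad\beta=\sum_{w\in B}\beta_w,\qquad\gamma=-\beta_v.$$
These are independent under the uniform law. A Fourier character of $(\gamma,\alpha,\beta)$ lies in $H_C$, where $C$ is the union of those among $\{v\},A,B$ whose variable it involves.

Let $n(\alpha)$ be the first coordinate of $\alpha$, except that $n(1,1)=0$. For any function $b$ on $\mathbb Z_N$,
$$\mathrm{avg}_\alpha\,b(\gamma+n(\alpha))=\mathrm{avg}\,b+\frac{b(\gamma)-b(\gamma+1)}{2N}.\tag{7}$$
For $0<\eta\le1/2$, define
$$g=\eta+(1-\eta)N\,\mathbb I(\beta=\gamma+n(\alpha)).$$
Every character of $g-1$ involves both $\gamma$ and $\beta$. Also $\mathrm{avg}_\alpha\,g\ge1/2$.

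Let $L$ be the span of the characters whose set is $\{v\}$, $B\cup v$ or $A\cup B$. By (4), the largest supports of these three sets all contain $v$. No products then occur in (3), so $g+\ell\in\mathcal M(\mathcal G)$ for all small real $\ell\in L$. The last vertices of the three sets are tied. Under $g+\ell$, each free vertex is therefore uniform given its predecessors.

Put $f_0(\gamma)=\mathbb I(\gamma=0)-1/N$ and $s=2\mathbb I(\gamma=0)-1$. We copy $s$ along the path, using constants $\delta_j\in(0,1)$ to be chosen.

- In Case I, put $s_0=s$, $k_0=1$ and $\delta_0=1$.
- In Case II, let $s_0$ be the sign at $c_0$, and put $k_0=1+\delta_0s_0s$.
- For $j\ge1$, let $s_j$ be the sign at $c_j$, and put $k_j=1+\delta_js_js_{j-1}$.

Define
$$p_0=gk_0,\qquad p=gk_0\cdots k_r,\qquad f=s_r.$$
Both laws lie in the model by Lemma 4(a), and $p$ and $f$ are $1$-simple. Finally, set
$$e(\beta)=\mathbb E[f_0\mid\beta]=\frac{1-\eta}{2N}\{f_0(\beta)-f_0(\beta-1)\},\qquad\text{so that}\quad\mathbb E[e^2]\le N^{-3}.$$

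**Step 3: the derivative of the target.** Work in $\mathcal G^\dagger$, and let $\psi_0=\langle s_0,\prod_{S\in\mathcal D}Q_S\rangle$. We claim that
$$s_0+a_0e(\beta)\ \text{ is a gradient of }\psi_0\text{ at }p,\tag{8}$$
where $|a_0|\le2$, and $a_0=0$ if $B$ is constrained.

By Lemma 5(b), both $\psi_0$ and the mean of this function depend only on the law of $\{\preceq c_0\}$. Resetting $k_1,\dots,k_r$ to uniform kernels leaves that law unchanged, so it suffices to prove (8) at $p_0$.

Each character of $p_0-1$ has a parametrizing set whose largest support contains $v$ or $c_0$. These supports touch pairwise, so the parameter of $p_0$ is $\theta=p_0-1$.

Take a direction $\dot\theta\in H_C$. By (3), each of $\dot\psi_0$ and $\langle s_0,\dot p\rangle$ has the form
$$\langle s_0,\dot\theta\rangle+\sum_S\iota_S\langle s_0\theta_S,\dot\theta\rangle,\qquad\iota_S\in\{0,1\}.$$
For $\langle s_0,\dot p\rangle$, the value $\iota_S=1$ requires that $S$ not touch $S(C)$. For $\dot\psi_0$, it requires that $S$ and $S(C)$ be disjoint subsets of $Y^*$. Products of two nonzero $\theta_S$ cannot occur in $\dot\psi_0$, because either $v=c_0$ or $v\notin Y^*$. For the same reasons, both sums vanish if $S(C)$ contains $v$ or $c_0$.

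A nonzero term requires $C$ to be a union of some of $\{v\},A,B,\{c_0\}$. This leaves $C=A$ and $C=B$. Every character of $s_0\theta_S$ that involves $\alpha$ also involves $\beta$, so $C=A$ contributes nothing. For $C=B$, only the support of $B\cup c_0$ contributes, and its term is $2\delta_0\langle e,\dot\theta\rangle$. Thus
$$\dot\psi_0=\langle s_0,\dot p\rangle+a_0\langle e,\dot\theta\rangle.$$

If $B$ is parametrizing, then $A$ is constrained. Moreover $e\theta_S$ has no component in $H_B$, since every character of $\theta$ involves $\gamma$ or $s_0$. The same expansion then gives $\langle e,\dot p\rangle=\langle e,\dot\theta\rangle$, proving (8).

**Step 4: the constraints almost determine the mean of $f_0$.** Put $f_1=f_0$ if $B$ is constrained, and $f_1=f_0-e$ otherwise. In both cases $f_1$ depends only on $\{\preceq v\}$.

By (7), there is a mean-zero function $\xi$ on $\mathbb Z_N$ with $\mathrm{avg}_\alpha\,\xi(\gamma+n(\alpha))=f_0(\gamma)$. Then
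$$\zeta=\xi(\gamma+n(\alpha))-f_0(\gamma)\in H_A.$$
Define $F\in H_A\oplus H_B$ by
$$F=\begin{cases}\xi(\beta)-(1-\eta)\zeta,&B\text{ constrained},\\ \mathbb E_g[\zeta\mid\beta]-\zeta,&\text{otherwise}.\end{cases}$$

We check that $\langle F,\dot g\rangle=0$ for every tangent vector at $g$. Work in $\mathcal G^\circ$ with $\dot\theta\in H_C$. Only five sets $C$ can contribute.

- If $C$ is $\{v\}$, $B\cup v$ or $A\cup B$, then $\dot g=\dot\theta$, which is orthogonal to $F$.
- If $C=A$, then $B$ is constrained, and $\dot g=\dot\theta g$ by Lemma 5(c). Since $\mathbb E_g[F\mid\gamma,\alpha]=(1-\eta)f_0$, the function $Fg$ has no component in $H_A$.
- If $C=B$, then again $\dot g=\dot\theta g$. Now $\mathbb E_g[F\mid\beta]=0$, so $Fg$ has no component in $H_B$.

Thus $f_1-F$ is a gradient of $\mathbb E[f_1]$ at $g$. It equals
$$\xi(\gamma+n(\alpha))-(1-\eta)\xi(\beta),$$
plus $\eta f_0$ when $B$ is constrained. For fixed $N$, its second moment tends to zero with $\eta$.

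To transfer this bound to $p$, let $m$ be the last vertex of $A\cup B$. Take a curve through $p$ with score $\sigma$, and reset the kernels of the free path vertices to uniform. This gives a curve through $g$ with the same values of $\mathbb E[f_1]$.

The score $\sigma'$ of its margin on $\{\preceq m\}$ is a sum of some of the orthogonal conditional scores making up $\sigma$. Hence $\mathbb E_p[\sigma'^2]\le\mathbb E_p[\sigma^2]$. Since $k_j\ge1-\delta_j$, the Cauchy–Schwarz inequality gives
$$\mathcal V_p(\mathbb E[f_1])\le\mathbb E_g[(f_1-F)^2]\prod_{j\ge1:\ c_j\prec m}(1-\delta_j)^{-1}.\tag{9}$$

**Step 5: the efficiency bound is small.** The tangent space at $p$ is an orthogonal sum. Its summands are the score spaces of $c_1,\dots,c_r$ and the tangent space of the submodel that fixes their kernels.

On that submodel, Lemma 4(c) gives $\bar\psi=\delta_1\cdots\delta_r\psi_0$. Its contribution to the bound is at most $\mathcal V_p(\psi_0)$. Since $s_0-2\delta_0f_0$ has variance $1-\delta_0^2$, equation (8) gives
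$$\mathcal V_p(\psi_0)^{1/2}\le(1-\delta_0^2)^{1/2}+4N^{-3/2}+2\mathcal V_p(\mathbb E[f_1])^{1/2}.\tag{10}$$

If only the kernel of $c_j$ varies, Lemma 4(c) gives
$$\bar\psi=\delta_{j+1}\cdots\delta_r\sum_x\rho_j(x)\,\mathbb E[s_j\mid x_{\pi(c_j)}=x]$$
for a fixed probability mass function $\rho_j$. The contribution of $c_j$ is therefore at most
$$(1-\delta_j^2)\big/\min_xP(x_{\pi(c_j)}=x).\tag{11}$$

If $c_j\prec m$, the margin of $g$ on the predecessors of $c_j$ is $1$ or $\mathrm{avg}_\alpha g$, so it is at least $1/2$. The denominator in (11) is then bounded below independently of $\eta$. Having fixed $N$, we can therefore choose the constants in this order.

1. Choose the $\delta_j$ with $j\ge1$ and $c_j\prec m$, in increasing order of $j$, so that (11) is at most $N^{-3}$.
2. Choose $\eta$ so that (9) is at most $N^{-3}$.
3. Choose the remaining $\delta_j$, in increasing order, so that $1-\delta_0^2$ and (11) are at most $N^{-3}$.

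For large $N$ we have $\delta_0\cdots\delta_r\ge1/2$. By (10),
$$\mathcal V_p(\bar\psi)\le(49+r)N^{-3}.\tag{12}$$

**Step 6: closed forms have much larger variance.** Let $U$ be a closed-form influence function of depth at most $d$, and put $\bar U=\mathbb E[U\mid\gamma,\alpha,\beta]$. This is an aggregate of simple functions. By Lemma 9 and its proof, it is $M$-simple for some $M$ depending only on $d$ and $|V|$.

For $\ell\in L$, the function $\ell k_0\cdots k_r$ is a tangent vector at $p$. Since $\langle e,\ell\rangle=0$, equation (8) gives
$$\langle\bar U,\ell\rangle=\lambda\langle f_0,\ell\rangle,\qquad\lambda=2\delta_0\cdots\delta_r\ge1.$$
The characters outside $L$ either depend on $\beta$ alone, or involve $\alpha$ but not $\beta$. Hence
$$\bar U=\lambda f_0(\gamma)+b(\beta)+a(\gamma,\alpha),\qquad\mathrm{avg}_\alpha\,a=0.$$
Setting $\gamma$ and $\alpha$ to zero shows that $b$ is $M$-simple. It is thus constant outside at most $\nu=(2M+1)^2$ points.

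Let $\omega(\gamma)=\mathrm{avg}_\alpha\,\bar U(\gamma,\alpha,\gamma+n(\alpha))$. By (7), for a constant $\omega_0$,
$$\omega(\gamma)-\omega_0=\lambda\,\mathbb I(\gamma=0)+\frac{b(\gamma)-b(\gamma+1)}{2N}.$$
Choose integers $\gamma_1\le0<\gamma_2$, with $\gamma_2-\gamma_1\le\nu+1$, at which $b$ takes its constant value. Summing over $\gamma_1\le\gamma<\gamma_2$ gives $\lambda$. So $\omega-\omega_0\ge1/(\nu+1)$ somewhere. If $N>2\nu+1$, also $\omega=\omega_0$ somewhere. Jensen's inequality yields
$$\mathrm{var}_p(U)\ge(1-\eta)\,\mathrm{avg}\,\omega^2\ge\frac1{4N(\nu+1)^2}.$$
For large $N$, this exceeds $\kappa$ times the bound (12).

**Step 7: hidden variables in Case I.** We use a parity construction of the kind found in Shpitser and Pearl (2006) and Evans (2021).

Let $S$ support $C$ in $\mathcal G$, and fix a finite abelian group. Put independent uniform hidden variables on the edges of a bidirected spanning tree of $S$. Each vertex of $C\setminus\mathrm{hd}(S)$ draws a uniform coordinate $x_w$. Each vertex of $\mathrm{pa}(S)$ selects one child in $S$. In topological order, each $w\in S$ computes a message as follows.

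- It adds the hidden variables on its tree edges, with opposite signs at the two ends of each edge.
- It adds the messages, and subtracts the drawn coordinates, of the vertices that selected it.
- One designated vertex also adds a group element $n$.

Heads output their messages as their coordinates $x_w$. Other vertices of $S$ output theirs as auxiliary coordinates.

The signed sums of hidden variables are uniform subject to summing to zero, and the passage to messages is a triangular bijection. The outputs are therefore jointly uniform subject to the single equation $\sum_{w\in C}x_w=n$.

Apply this first to $A\cup u$ over $\mathbb Z_N\times\mathbb Z_2$, with $n=0$. By (4), $u$ is a head, so its message is $-\alpha$ and no child needs it. Let $u$ keep this message private.

Apply it next, independently, to $B\cup v$ over $\mathbb Z_N$. By (4), we may designate $u$. It adds $n(\alpha)$ with probability $1-\eta$, and a uniform element otherwise. With all unused coordinates uniform, the resulting density is $g$. Copying signs along the directed path gives $p$.

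Any hidden variable DAG with latent projection $\mathcal G$ can implement these equations, by letting its hidden vertices generate and relay the required values. ∎

### Corollaries 7 and 8

For Corollary 7, the delta method gives the estimator the influence function
$$U(x)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\{\Psi((1-\epsilon)p+\epsilon\Delta_x)-\Psi(p)\},$$
where $\Delta_x$ is the density of a point mass. The perturbed density is $1$-simple jointly in its argument and $x$. Thus $U$ is a limit of $M$-simple functions, and Step 6 applies.

For Corollary 8, sufficiency follows from Lemma 3. Conversely, in a DAG model the efficient influence function of $\mathbb E[f]$ is the closed form
$$\sum_w\big\{\mathbb E[f\mid x_w,x_{\mathrm{pa}(w)}]-\mathbb E[f\mid x_{\mathrm{pa}(w)}]\big\}.$$
Theorem 6(b), with no treatment and $Y=V$, then excludes tied vertices. ∎

### Theorem 10 (Overlap in the napkin graph)

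Here we use probability mass functions. Put $q(w,t,y\mid z)=p(w)p(t,y\mid w,z)$. The model says exactly that $q(y\mid t,z)$ does not depend on $z$, and $\psi(1)=\sum_yf(y)q(y\mid1,z)$.

**Upper bound.** Let $\xi(i)=((-i)\bmod N)/N$, so that $f=\xi(\Gamma+\Sigma)-\xi(\Gamma)$. Throughout the model, $\psi(1)=\mu_1-\mu_0$, where $\mu_z$ is the mean of $\xi(\Gamma+z\Sigma)$ under $q(y\mid1,z)$.

For $z\in\{0,1\}$ we have $q(T=1\mid z)=1/2$. Put $R_z=2T\{\xi(\Gamma+z\Sigma)-\mu_z\}$. Differentiating the ratio that defines $\mu_z$ gives its influence function
$$\frac{\mathbb I(Z=z)}{\epsilon}\{R_z-\mathbb E[R_z\mid W,Z=z]\}+\mathbb E[R_z\mid W,Z=z].$$
We have $|R_z|\le2$. Given $Z=z$, it equals $2\mathbb I(J=z)\{\xi(O)-\mu_z\}$ except with probability at most $2\epsilon$. The two orthogonal terms thus have second moments at most $32$ and $4$. Hence $\mathcal V_p(\psi(1))\le(6+6)^2$.

**Lower bound.** Fix a large prime $N$. Suppose that $\epsilon\,\mathrm{var}(U)\to0$ along a sequence $\epsilon\to0$ of closed-form influence functions of depth at most $d$. For $z\in\{0,1\}$, put
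$$U_z(o,y)=\epsilon\,U(W=(z,o),Z=z,T=1,Y=y).$$
Perturbing $p$ on these cells by an array with zero row and column sums changes neither $p(w,z)$ nor $q(t,y\mid z)$. Therefore $U_z=a_z(o)+b_z(y)$, where $a_z$ is $M$-simple by Lemma 9.

For $y=(\gamma,\sigma)$, the cell with $o=\gamma+z\sigma$ has probability of order $\epsilon$. Our assumption thus gives
$$a_z(\gamma+z\sigma)+b_z(\gamma,\sigma)\to0.\tag{13}$$

Next perturb $p(w,z,1,y)$ by $p(w,z,1)h(y)$, where $\sum_yh(y)=0$. This adds $h$ to every $q(y\mid1,z)$, so it stays in the model. Consequently
$$f(y)=\sum_{w,z}p(w,z,1)\,U(w,z,1,y)+\text{const}.$$
The cells with $Z=J$ contribute $(1-\epsilon^2)(b_0+b_1)/2$ plus a constant. The others have total probability at most $\epsilon^2$, and $p(y\mid w,z,1)\ge\epsilon/(2N)$. By the Cauchy–Schwarz inequality, they contribute at most $\{2N\epsilon\,\mathrm{var}(U)\}^{1/2}\to0$.

By (13), $f$ is a limit of functions $\tilde a_0(\gamma)+\tilde a_1(\gamma+\sigma)$ with both terms $M$-simple. These form a finite-dimensional space, so $f$ itself has this form. Then
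$$\tilde a_1(\gamma+1)-\tilde a_1(\gamma)=\mathbb I(\gamma=0)-1/N\ne0$$
for every $\gamma$. For large $N$, this contradicts Lemma 9. ∎
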